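# The Memory Needed to Conceal a Chaotic Probability Model: Weak and Strong Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A chaotic source draws each outcome from a member of a set $\mathbf M$ of measures on $\xi$ letters, chosen by a deterministic function of the past. We ask how many **states** the choosing mechanism needs if, for $n$ steps, the source is to look like a fair die along every subsequence of length at least $n^\beta$ picked out by a given family of selection rules. We prove that the order of growth of the answer depends on $\mathbf M$.

If the collision probabilities of the measures in $\mathbf M$ have infimum above $\xi^{-1/2}$, then for small $\beta$ and small tolerance a **constant fraction of $n$** states is necessary, even against polynomially many rules. If $\mathbf M$ consists of at most $\xi$ measures that average to the uniform one and are weakly biased in an explicit sense, then **$n/(\log n)^\gamma$** states suffice for every $\beta\in(0,1)$. The exponent $\gamma$ approaches its best possible value 1 as the bias vanishes.

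For two coins with probabilities $p$ and $1-p$ of heads, the first case covers $p\ge0.822$ and the second covers $1/2<p\le0.594$. The range between them is left open.

**Keywords:** sets of measures, temporal homogeneity, selection rules, finite automata, second moment method

## 1 Introduction

### 1.1 Orientation

Fierens and Fine [4] interpret a set $\mathbf M$ of measures through a selection function $F$, which reads the past and names the measure governing the next outcome. They want $F$ to be complicated enough to escape notice, and they prove that it can be: a suitable $F$ makes the data appear **temporally homogeneous** to a prescribed family of selection rules.

How large a machine does this take? A machine with $n$ states can store a random list of $n$ choices, and never needs to visit a state twice. A machine with $o(n)$ states must return to its states many times, and at each return it uses the same measure again. The question is whether these repetitions must show in the data. We find that they must when the measures are strongly biased, and need not when they are weakly biased.

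### 1.2 Previous Work

The closest results are Theorems 4 and 5 of [4], whose framework is developed further in [5]. They construct homogeneous sources without asking for the least size of $F$. Agafonov [1] and Schnorr and Stimm [9] limit the memory of the selection rule, whereas we limit that of the source.

Both $n$ and $n/\log n$ occur as scales in neighboring problems. Linear size is the relevant scale for automatic complexity [10] and for context-tree prediction of individual sequences [13]. On the other hand, an automaton with $s$ states carries order $s\log s$ bits. This count is familiar from universal prediction [3], and it is attained by the VC dimension of automata [6]. Recent papers treat the learning of biased finite-history sources [11] and the identification of a machine from exact block probabilities [12]. The hardness results of [7] are computational, while our selection rules may be arbitrarily expensive. We know of no earlier result in which the order of the memory needed for concealment depends on the prescribed measures.

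We borrow three ideas. Storing information in the transitions of an automaton underlies [6]. The role of collision probability in long matches is classical [2]. Controlling a second moment through cycles is standard for planted models [8].

### 1.3 Overview

Section 2 defines concealment and builds a small concealed source for weakly biased models (Theorem 1). The source is a random automaton that is traversed many times. To analyze it, we run two independent copies on the same data and follow a graph recording which traversals share a state.

Section 3 shows that a small, strongly biased source repeats words too often at some time scale, and that polynomially many rules detect this (Theorem 2).

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive constants independent of $n$.

## 2 From the Model to Data

### 2.1 Finite-State Sources and Concealment

Let $\mathbf X$ have $\xi\ge2$ letters, and let $\mu$ be the uniform measure on it. An **$s$-state source** over $\mathbf M$ is a deterministic automaton on $\mathbf X$ with at most $s$ states, a fixed initial state, and a measure from $\mathbf M$ attached to each state. It draws a letter from the measure of its current state and then follows that letter's transition.

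A **rule** is a map $\psi:\mathbf X^*\to\{0,1\}$, which selects $X_t$ when $\psi(X^{t-1})=1$. Only the first $n$ steps matter, so all rules may be taken computable. As in [4], $\lambda_{\psi,n}$ is the number of selected terms and $\bar\mu_{\psi,n}$ is their empirical measure.

**Definition 1 (Concealment)** *A source is* **concealed** $(\Psi,\theta,\delta,m,n)$ *if, with probability at least $1-\delta$,*
$$\max_{z\in\mathbf X}|\bar\mu_{\psi,n}(z)-1/\xi|\le\theta\quad\text{for every }\psi\in\Psi\text{ with }\lambda_{\psi,n}\ge m. \tag{1}$$

This is temporal homogeneity with its center fixed at $\mu$. It implies homogeneity $(\Psi,2\theta,\delta,m,n)$ in the sense of [4]. Fixing the center excludes the source that always uses one biased measure.

**Definition 2 (Cost of Concealment)** *Fix $\beta,\theta,\delta\in(0,1)$ and put $m=\lceil n^\beta\rceil$. Let $S_n$ be the least $s$ such that, for every family $\Psi$ of at most $e^{\sqrt m}$ rules, some $s$-state source over $\mathbf M$ is concealed $(\Psi,\theta,\delta,m,n)$.*

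Under $\mu^n$ the selected terms are independent and uniform. By Hoeffding's inequality, the event $E$ that (1) fails therefore satisfies
$$\mu^n(E)\le2\xi n\,|\Psi|\,e^{-2\theta^2m}. \tag{2}$$
Standard arguments give the following benchmarks.

**Proposition 1** *For large $n$:*

**(a)** *If $\mu$ lies in the convex hull of $\mathbf M$, then $S_n\le n$.*

**(b)** *If $\mathbf M$ is finite, $\mu\notin\mathbf M$, and $\theta$ is small enough, then $S_n\ge cn/\log n$.*

*Proof.* (a) Attach independent random measures with mean $\mu$ to a path of $n$ states. The average law of the output is $\mu^n$, so (2) applies.

(b) Let $D=\min_{\nu\in\mathbf M}D(\nu\|\mu)>0$ and $s=\lfloor cn/\log n\rfloor$. Let $g_t$ be the forecast of $X_t$ made by the uniform mixture of all $s$-state sources, of which there are at most $(|\mathbf M|s^\xi)^s$. Round each measure $g$ to a strictly positive measure $[g]\ge e^{-D/4}g$ from a fixed finite set.

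For small $c$, under any of these sources, $\sum_{t\le n}\log(\xi[g_t](X_t))\ge Dn/2$ with probability tending to 1. Take one rule for each value of $[g_t]$. Since $\sum_z\mu(z)\log(\xi[g](z))\le0$, condition (1) bounds the same sum by $C(\theta n+m)$. The two bounds are incompatible for small $\theta$. ∎

### 2.2 Weakly Biased Models

Call $\mathbf M=\{\nu_1,\dots,\nu_b\}$ **balanced** if $2\le b\le\xi$ and $b^{-1}\sum_y\nu_y=\mu$. Put
$$\kappa(y,y')=\xi\sum_z\nu_y(z)\nu_{y'}(z),\qquad K=\max_{y,y'}\kappa(y,y'),\qquad \tau=\max_{\kappa(y,y')>0}\ \max_z\frac{\xi\nu_y(z)\nu_{y'}(z)}{\kappa(y,y')}.$$
Define $\rho$ and $\sigma$ by $\rho=K\tau=\xi^{-\sigma}$.

Balance implies that $\kappa$ averages to 1 in either argument. We also have $\max_{y,z}\nu_y(z)\le\tau\le\rho$, and hence $\sigma\le1$. As all the measures approach $\mu$, $\sigma$ tends to 1.

**Theorem 1** *Let $\mathbf M$ be balanced with $\sigma>1/2$, and let $0<\gamma<2-1/\sigma$. For all $\beta,\theta,\delta\in(0,1)$ and all large $n$,*
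$$S_n\le n/(\log n)^\gamma .$$
*The concealed source can also be chosen so that, with probability at least $1-\delta$, every measure in $\mathbf M$ is used at least $m$ times.*

The rules "the current measure is $\nu_y$" then make $\mathbf M$ visible in the sense of [4]. Thus visibility and homogeneity can coexist with sublinear memory. The proof occupies the rest of this section.

### 2.3 Simulation by a Random Automaton

Choose $\eta\in(0,1)$ with $\sigma(2-\gamma-\eta)>1+3\eta$, and set
$$g=\lceil(1-\gamma)\log_\xi\log n\rceil,\qquad d=\lceil(1-\eta)\log_\xi\log n\rceil,\qquad L=g+d,$$
$$\Delta=\lceil(\log n)^{1+\eta}\rceil,\qquad \varepsilon=(\log n)^{-2\eta}.$$
These choices give
$$\Delta\rho^L=o(\varepsilon),\qquad \varepsilon\Delta=o(\log n). \tag{3}$$

Let $Z$ be the set of all functions $\phi:\mathbf X^d\to[b]^L$, where $[b]=\{1,\dots,b\}$. Then $|Z|=n^{o(1)}$. Put
$$J=\lceil4\log n\rceil,\quad \ell=J\xi^d,\quad T=\Big\lceil\frac n{\ell L}\Big\rceil+1,\quad N=\Big\lceil\frac{8T}{\Delta|Z|\xi^d}\Big\rceil,\quad Q=N|Z|\xi^d.$$
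Thus $Q\sim8T/\Delta$ and $T/N=n^{o(1)}$.

The automaton has $\ell$ layers arranged in a cycle. Every $\xi^d$-th layer is **wide**, and the others are **ordinary**. Each layer has $Q$ **entry states** $(v,\phi,w)\in[N]\times Z\times\mathbf X^d$. From such a state the source performs one **round**:

1. It emits a block of $L$ letters, using in order the measures named by the **label** $\phi(w)\in[b]^L$. The last $d$ letters form the **tag** $w'$.
2. It consults the layer's table at a **cell**. In an ordinary layer the cell consists of the entry state and the first $g$ letters. In a wide layer it consists of the entry state and the whole block.
3. If the table's value there is $(v',\phi')$, it enters the next layer at $(v',\phi',w')$.

All table values are chosen in advance, independently and uniformly in $[N]\times Z$. A **pass** consists of $\ell$ rounds.

An ordinary layer consults its table as soon as the first $g$ letters have appeared, and then forgets the cell. After $i$ letters of the tag it remembers only $(v',\phi')$, those letters, and $d-i$ label symbols. Since $b\le\xi$, this takes at most $Q$ states for each $i$. So an ordinary layer needs at most $Q\xi^g+Qd\le2Q\xi^g$ states, while a wide layer needs at most $Q\xi^L$. The total is at most
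$$3\ell Q\xi^g=O\big(n\xi^g/(L\Delta)\big)=o\big(n/(\log n)^\gamma\big). \tag{4}$$

**Lemma 1** *With probability $1-o(1)$ the tables are* **mixing**: *starting from any entry state, after $\ell$ rounds every entry state of the same layer has probability between $1/(2Q)$ and $2/Q$.*

*Proof.* By conditioning on an intermediate state, it suffices to prove these bounds after $2\lceil\log n\rceil+2\le\ell$ rounds, from every start. These rounds use distinct tables.

Fix a start. Let $\pi_j$ be the law of the state after $j$ rounds, let $a_j=\max\pi_j$, and let $\chi_j$ be the law of the next tag. Given the first $j$ tables, the following quantities are sums of independent nonnegative terms, one for each cell:

- $\pi_{j+1}(v,\phi,w)$ has mean $\chi_j(w)/(N|Z|)$ and terms at most $a_j\rho^L$.
- $\chi_{j+1}(w)$ has mean $\xi^{-d}$, by balance, and terms at most $a_j$.

By Bernstein's inequality, a sum with mean $\bar S$ and terms in $[0,a]$ lies within $\bar S/10+Ca\log n$ of $\bar S$, except with probability $n^{-5}$. A union bound lets us assume this for all starts and all the sums above.

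Since $\rho^L\log n\to0$, we get $a_{j+1}\le1.1/(N|Z|)+a_j/10$. Hence $a_j\le2/(N|Z|)$ for $j\ge\lceil\log n\rceil$. One round later, and from then on, $|\xi^d\chi_j(w)-1|\le0.11$, which gives
$$|\pi_{j+1}(v,\phi,w)-1/Q|\le0.23/Q+a_j/10.$$
After $\lceil\log n\rceil$ further rounds, $a_j\le1.5/Q$. One more round gives the claim. ∎

### 2.4 Two Copies of the Source

Let $n'=T\ell L$. For $x\in\mathbf X^{n'}$ define
$$f(x)=\mathrm E\sum_qP_q(x)\,\mathbf 1\{\text{the run ends at }q\text{ and no entry state begins more than }\Delta\text{ rounds}\}.$$
Here $q$ ranges over the entry states of the first layer, $P_q$ is the law of the source started at $q$, and the expectation is over the tables. We will bound
$$\mathcal Z=\xi^{n'}\sum_xf(x)^2.$$

Expanding the square gives two independent automata reading the same word. We regard the $T$ passes as **rows** and advance all rows together, one layer at a time.

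A **configuration** $\omega$ lists, for each row $i$, its entry states in the two copies. If these have labels $u_i,u_i'$, put
$$\kappa(\omega)=\prod_{i\le T}\prod_{l\le L}\kappa(u_{il},u'_{il}).$$
Let $G(\omega)$ be the bipartite multigraph in which each row is an edge joining its two states. Call $\omega$ **admissible** if $\kappa(\omega)>0$ and $G(\omega)$ has maximum degree at most $\Delta$.

From an admissible $\omega$, generate the next configuration $\omega'$ as follows. Draw the letters of all rows independently, letter $l$ of row $i$ having law
$$\xi\,\nu_{u_{il}}(\cdot)\,\nu_{u'_{il}}(\cdot)\big/\kappa(u_{il},u'_{il}).$$
Then draw the two tables and follow the transitions. Write $\mathcal P_j$ for this Markov kernel at layer $j$, and put
$$\mathcal K_j(\omega,\omega')=\mathcal P_j(\omega,\omega')\,\kappa(\omega')\,\mathbf 1\{\omega'\text{ admissible}\}.$$

Each row ends where the next begins, and the last ends where the first begins. With $\mathsf S$ denoting the cyclic shift of the rows, it follows that
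$$\mathcal Z=\sum_{\omega\text{ admissible}}(\mathcal K_1\cdots\mathcal K_\ell)(\omega,\mathsf S\omega). \tag{5}$$
We have moved each normalizing factor $\kappa$ to the preceding step, which is allowed because $\kappa(\mathsf S\omega)=\kappa(\omega)$.

Once the blocks are drawn, split each vertex of $G(\omega)$ into **pieces**, each consisting of the rows at that vertex with a common block. Let $\zeta$ be the resulting graph, with each row marked by its tag. All rows in one component have the same block.

Put $k_0=\lceil\log n/(\eta\log\log n)\rceil$. Call a connected set of rows **irregular** if it contains a cycle or has more than $k_0$ rows. Two parallel edges count as a cycle. Let $I(\zeta)$ be the number of rows in irregular components of $\zeta$.

Finally, define a potential by summing over simple cycles:
$$V(G)=\sum_{\mathcal C}(\varepsilon/\Delta)^{|\mathcal C|-1}.$$

**Lemma 2** *There is $D=n^{o(1)}$ such that, at every layer and for every admissible $\omega$,*
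$$\mathrm E\Big[\kappa(\omega')\,\mathbf 1\{\omega'\text{ admissible}\}\,e^{V(G(\omega'))+I(\zeta)}\Big]\le e^{V(G(\omega))+D}.$$

*Proof.* We integrate first over the table values $v$, then over the values $\phi$, and last over the blocks.

**The values $v$.** Fix the blocks and all the values $\phi$. At most $\Delta^{l-1}$ paths of length $l$ begin with a given oriented row. Each row therefore lies on cycles of total weight at most $2\varepsilon$, and so $V(\zeta)\le I(\zeta)$.

Starting from $\zeta$, reveal $v$ for one used cell at a time, in both copies. A piece of that cell with tag $w$ receives the name $(v,\phi,w)$. It is merged with the vertex of that name in the same copy, if there is one. At the end we have $G(\omega')$. If a degree ever exceeds $\Delta$, then $\omega'$ is inadmissible and we discard the outcome.

Consider a cell containing $k\le\Delta$ rows. Its pieces have distinct tags, while every component of the current graph has a single tag. The merges of these pieces therefore do not interact. Each new cycle comes from a path joining a piece to the vertex with which it merges.

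Give a path of length $l\ge2$ the weight $(\varepsilon/\Delta)^{l-1}$. The paths starting at the cell's pieces have total weight at most $2\varepsilon k$, and each is closed with probability at most $1/N$. So the increase in $V$ is bounded by a variable $Y$ with $0\le Y\le2\varepsilon\Delta$ and $\mathrm EY\le2\varepsilon k/N$. Hence
$$\mathrm Ee^Y\le\exp\big(2\varepsilon e^{2\varepsilon\Delta}k/N\big).$$
Multiplying over cells gives
$$\mathrm E_v\big[\mathbf 1\{\omega'\text{ admissible}\}\,e^{V(G(\omega'))}\big]\le e^{I(\zeta)+D-1},\qquad D=1+4\varepsilon e^{2\varepsilon\Delta}T/N.$$
By (3), $D=n^{o(1)}$.

**The values $\phi$.** Distinct pieces use distinct cells or distinct tags, so their new labels are independent and uniform. The expectation of $\kappa(\omega')$ thus factors over the components of $\zeta$.

A tree contributes exactly 1, as we see by integrating out its leaves in turn. Any component $H$ contributes at most $K^{L(|H|-1)}$, since we can bound all but one of its row factors by $K^L$ and integrate the last.

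**The blocks.** It remains to bound the expectation of
$$\prod_{H\text{ an irregular component of }\zeta}e^{2|H|}K^{L(|H|-1)}.$$
The rows of a given set $H$ have equal blocks with probability at most $\tau^{L(|H|-1)}$, and these events are independent for disjoint sets. Summing over disjoint families bounds the expectation by
$$\exp\Big(\sum_He^{2|H|}\rho^{L(|H|-1)}\Big), \tag{6}$$
where $H$ now ranges over the irregular connected sets of rows in $G(\omega)$.

Each row is adjacent to at most $2\Delta$ others. By breadth-first encoding, the number of connected $k$-sets containing $l\ge1$ given rows is at most
$$\binom{2\Delta k}{k-l}\le e^k(2\Delta)^{k-l}.$$
By (3), the sets containing a given cycle of length $l$ contribute at most
$$\sum_{k\ge l}e^{3k}(2\Delta)^{k-l}\rho^{L(k-1)}\le2e^{3l}\rho^{L(l-1)}\le(\varepsilon/\Delta)^{l-1}.$$
The sets with more than $k_0$ rows contribute at most $T\sum_{k>k_0}\varepsilon^{k-1}\le1$. Thus (6) is at most $e^{V(G(\omega))+1}$. ∎

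Lemma 2 controls total mass, but (5) also sums over all starting configurations. The wide layers let us perform that sum cheaply.

**Lemma 3** $\ \mathcal Z\le\exp(n^{o(1)})$.

*Proof.* In a wide layer every piece has its own table entry, so the law of $\omega'$ depends only on $\zeta$. All kernels commute with permutations of the rows. We may therefore cut the cyclic sum (5) at the variable $\zeta$ of any wide layer.

Let $I_1,\dots,I_J$ be the values of $I$ at the wide layers. Considering the smallest of them shows that
$$1\le\sum_{j\le J}e^{-JI_j}\,e^{I_1+\dots+I_J}.$$
Let $\mathcal R_j$ be the kernel on graphs $\zeta$ that goes once around the automaton from the $j$-th wide layer, with the factors $e^{I_i}$ inserted. Then
$$\mathcal Z\le\sum_j\sum_\zeta e^{-JI(\zeta)}\,\mathcal R_j(\zeta,\mathsf S\zeta).$$

The inner sum is unchanged if $\mathsf S$ is replaced by any of the $(T-1)!$ permutations consisting of a single $T$-cycle. Average over these, and then enlarge the sum to all $T!$ permutations. This yields
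$$\mathcal Z\le T\sum_j\sum_Oe^{-JI(O)}\,\mathcal R_j(\zeta_O,O), \tag{7}$$
where $O$ ranges over the orbits under row permutations and $\zeta_O\in O$.

By Lemma 2, the total mass of $\mathcal R_j^a(\zeta_O,\cdot)$ is at most $C_ne^{a\ell D}$, where $C_n$ does not depend on $a$. By symmetry this mass is at least $\mathcal R_j(\zeta_O,O)^a$. Letting $a\to\infty$ gives $\mathcal R_j(\zeta_O,O)\le e^{\ell D}$.

A component that is not irregular is a two-colored tree with at most $k_0$ edges, together with a tag. There are at most $4^{k_0+1}\xi^d=n^{o(1)}$ such types. An orbit is specified by their multiplicities and by its irregular part. So there are at most $(T+1)^{n^{o(1)}}n^{3I}$ orbits with $I$ irregular rows. Since $J\ge4\log n$, we have $\sum_In^{3I}e^{-JI}\le2$. Substituting in (7) proves the lemma. ∎

### 2.5 Proof of Theorem 1

Fix an entry state $q$ of the first layer. The first $T-1$ passes contain the first $n$ letters. Let $B$ be the event that, during these passes, some entry state begins more than $\Delta-1$ rounds.

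For mixing tables, the number of rounds begun at a given entry state is dominated by $1+\mathrm{Bin}(T,2/Q)$, and $2T/Q\le\Delta/4$. Hence $P_q(B)\le ne^{-c\Delta}=o(1)$.

Whatever happens in these passes, the last pass ends at $q$ with probability at least $1/(2Q)$. It begins at most one round at each entry state. With $E$ as in (2), the Cauchy–Schwarz inequality gives
$$\mathrm E\big[\mathbf 1\{\text{mixing}\}\,P_q(E\setminus B)\big]\le2Q\sum_{x:\,x^n\in E}f(x)\le2Q\sqrt{\mu^n(E)\,\mathcal Z}.$$
The right side tends to zero by (2) and Lemma 3. By Lemma 1, some mixing tables therefore have $P_q(E)=o(1)$. The number of states is given by (4).

Finally, given the past, each pass after the first begins with $\nu_y$ with probability at least $1/(2b)$. So with probability $1-o(1)$ every measure is used at least $T/(4b)\ge m$ times in the first $n$ steps. ∎

## 3 From Data to the Model

### 3.1 Strongly Biased Models

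In this section $\mathbf M$ need not be finite or balanced.

**Theorem 2** *Suppose that $\sum_z\nu(z)^2\ge e^{-h}$ for every $\nu\in\mathbf M$, where $0\le h<\frac12\log\xi$. Let*
$$0<\beta<\frac{\log\xi-2h}{\log\xi-h},\qquad m=\lceil n^\beta\rceil.$$
*There are $\theta>0$ and families $\Psi_n$ of polynomial size with the following property. For every $\delta<1$ there is $c>0$ such that, for large $n$, no source over $\mathbf M$ with at most $cn$ states is concealed $(\Psi_n,\theta,\delta,m,n)$. In particular, $S_n\ge cn$.*

The hypothesis on $\beta$ lets us choose $A>0$ and then $\theta>0$ so that, with $\theta'=A\log(1+\xi\theta)$,
$$A(\log\xi-h)>1+2\theta',\qquad Ah+2\theta'<1-\beta. \tag{8}$$

A **scale** is a number $r=2^j$ with $r_0\le r\le n$, where $r_0$ is a large fixed power of two. Put $k=k_r=\lceil A\log r\rceil$. We may assume $k\le r/4$.

Call a time $t\in[0,n-k]$ an **$r$-repeat** if the $k$ letters following $t$ equal those following some $t'\ge0$ with $t-5r\le t'\le t-k$. Let $R_r$ be the number of $r$-repeats. We will show that concealment forces all the $R_r$ to be small, whereas a small machine makes one of them large.

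### 3.2 Rules That Count Repeats

**Lemma 4** *There is a family $\Psi_n$ of polynomial size for which (1) implies, at every scale,*
$$R_r\le Cn\,r^{-Ah-\theta'}\log r.$$
*The constant $C$ does not depend on $r_0$.*

*Proof.* Fix $r$. The past $X^t$ determines a set $B_t$ of at most $5r$ words whose occurrence next would make $t$ a repeat. For $0\le i\le k$, let $U_i(t)$ be the fraction of the completions of $X_{t+1}\cdots X_{t+i}$ to length $k$ that lie in $B_t$. Let $U_{i,z}(t)$ be the value that $U_{i+1}(t)$ takes if the next letter is $z$. It is a multiple of $\xi^{-k}$, and its average over $z$ is $U_i(t)$.

For each $i<k$, each letter $z$, and each $1\le a\le\xi^k$, include the rule that selects $X_{t+i+1}$ when $0\le t\le n-k$ and $U_{i,z}(t)\ge a\xi^{-k}$. Over all scales this gives polynomially many rules.

Under (1), a rule that selects $\lambda$ terms selects the letter $z$ at most $(1/\xi+\theta)\lambda+m$ times. Averaging over $a$ and summing over $z$ gives
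$$\sum_tU_{i+1}(t)\le(1+\xi\theta)\sum_tU_i(t)+\xi m.$$
Since $U_0(t)\le5r\xi^{-k}$ and $\sum_tU_k(t)=R_r$, iteration yields
$$R_r\le(1+\xi\theta)^k\big(5rn\xi^{-k}+k\xi m\big).$$
The claim follows from (8) and $m\le2nr^{\beta-1}$. ∎

### 3.3 Small Machines Repeat Themselves

Two independent runs from the same state agree for $k$ steps with probability at least $e^{-hk}$, by induction on $k$. The difficulty is that whether the machine revisits a state can depend on the word that followed the earlier visit. The next proof deals with this dependence.

**Lemma 5** *Let $r_0$ be large enough, and let the source have at most $n/(4r_0)$ states. With probability at least $1-2/r_0-o(1)$, uniformly over such sources, some scale satisfies*
$$R_r\ge cn\,r^{-Ah}/\log^4r.$$
*The constant $c$ does not depend on $r_0$.*

*Proof.* Write $q_t$ for the state at time $t$. At a given scale, let $p_t$ be the conditional probability, given $X^t$, that $t$ is an $r$-repeat.

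We will use the following inequality. If $Y_t\in[0,1]$ is $\mathcal F_{t+k}$-measurable for a filtration $(\mathcal F_t)$, then
$$P\Big(\sum_tY_t<\tfrac12\sum_t\mathrm E[Y_t\mid\mathcal F_t]-kD\Big)\le ke^{-D}. \tag{9}$$
Indeed, $\mathrm E[e^{-Y_t}\mid\mathcal F_t]\le e^{-\mathrm E[Y_t\mid\mathcal F_t]/2}$, which gives a supermartingale along each residue class modulo $k$.

Apply (9) to the indicators of repeats, with $D=2\log n$. Since $nr^{-Ah}\ge n^{1-Ah}$, it suffices to prove the lemma with $\sum_tp_t$ in place of $R_r$.

**Step 1: shared states produce repeats.** The **window** at $t$ is $[t,t+r/4)$. Take times $t_0,t_1$ with $r/2\le t_1-t_0\le4r$ and $t_1+r/4\le n-k$. Define the **overlap**
$$O(t_0,t_1)=\sum_q\min(N_q^0,N_q^1),$$
where $N_q^i$ counts the visits to $q$ in the window at $t_i$. Call the pair **deficient** if
$$\sum_{t\in[t_1,\,t_1+r/4)}p_t<\tfrac12e^{-hk}\,O(t_0,t_1)-kD.$$
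We claim that, for any state $a$ determined by $X^{t_0}$,
$$P(q_{t_1}=a\text{ and the pair is deficient})\le ke^{-D}. \tag{10}$$

At time $t_0$, generate in advance an independent run from $a$, and use it as the continuation from $t_1$ if $q_{t_1}=a$. This preserves the law of the source. Let $N_q$ count the visits of this run to $q$ during its first $r/4$ times. For each $q$, mark the first $N_q$ visits to $q$ in the window at $t_0$. Given the auxiliary run, whether a time $t'$ is marked is determined by $X^{t'}$.

Let $W_{t'}$ be the probability that a run from $q_{t'}$ emits the word $X_{t'+1}\cdots X_{t'+k}$. This word is complete by time $t_1$, and $\mathrm E[W_{t'}\mid X^{t'}]\ge e^{-hk}$.

On $\{q_{t_1}=a\}$ there are exactly $O(t_0,t_1)$ marked times. They can be matched to distinct times $t$ in the second window with $q_t=q_{t'}$, and then $p_t\ge W_{t'}$. Applying (9) to the marked $W_{t'}$ proves (10).

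**Step 2: choosing a scale.** Let $t^+$ be the time of the $r_0$-th return to $q_t$ after $t$. The map $t\mapsto t^+$ is injective where it is defined. Say that $t$ **has scale $r$** if $r\le t^+-t<2r$.

At most $r_0$ visits to each state during $[0,n/2]$ fail to have $t^+\le n/2$. So at least $n/4$ times have $t^+\le n/2$. Since $\sum_jj^{-2}<2$, some scale $r=2^j$ accounts for at least $n/(8j^2)$ of them.

This scale is random, so the estimates below are made for all scales at once. Fix $B$ with $B(1-Ah)\ge6$.

**Step 3: scales $r>(\log n)^B$.** Take $D=5\log n$. A union bound in (10) over scales, pairs and states $a$ shows that, with probability $1-o(1)$, no pair is deficient.

Partition time into consecutive windows, which we call the grid. Consider the $O(n/r)$ pairs of grid windows that can contain $t$ and $t^+\le n/2$ for a time $t$ of scale $r$. At the scale chosen in Step 2, injectivity shows that their overlaps sum to at least $n/(8j^2)$. Each window occurs in a bounded number of pairs. Hence
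$$\sum_tp_t\ge ce^{-hk}n/j^2-C(n/r)k\log n.$$
The second term is negligible because $re^{-hk}\ge c\log^6n$.

**Step 4: scales $r\le(\log n)^B$.** Here a union bound over states is too costly, so we look for pairs with $q_{t_0}=q_{t_1}$.

Let $\varphi(q)$ be the probability that a visit to $q$ has scale $r$. Call $t$ **double** if both $t$ and $t^+$ have scale $r$. By the strong Markov property, this has conditional probability $\varphi(q_t)^2$ given $X^t$.

Both events are determined by time $t+4r$. Apply Azuma's inequality along residue classes modulo $4r$. With probability $1-o(1)$, at all these scales, the number of times $t\le n/2$ of either kind is within $n^{2/3}$ of the sum of the corresponding conditional probabilities. By the Cauchy–Schwarz inequality, the scale chosen in Step 2 then has at least $n/(50j^4)$ double times.

Group the double times by the grid windows containing $t$, $t^+$ and $t^{++}$. There are $O(n/r)$ groups, each with at most $r/4$ members.

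Order a group of size $u$ in three ways: by $t$, by $t^+$ and by $t^{++}$. Any two members are ordered alike by two of these orders. So some two orders agree on at least $u(u-1)/6$ pairs, and some member precedes at least $(u-1)/6$ others in both. The two corresponding visits $t_0<t_1$ of this member satisfy
$$q_{t_0}=q_{t_1},\qquad r\le t_1-t_0<4r,\qquad O(t_0,t_1)\ge u/6.$$
Choose one such pair for each group.

Now use (10) with $a=q_{t_0}$ and $D=10\log r$. The expected number of deficient pairs with equal states is at most $4rnk\,r^{-10}\le nr^{-8}$. By Markov's inequality, there are at most $nr^{-7}$ of them at every scale, except with probability $\sum_r1/r\le2/r_0$.

Each pair is chosen by a bounded number of groups. Discarding the groups with deficient pairs therefore loses only $O(nr^{-6})$ double times. Each time also lies in a bounded number of the chosen second windows. Summing over the remaining groups gives
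$$\sum_tp_t\ge ce^{-hk}n/j^4-C(n/r)k\log r.$$
Since $Ah<1$, the second term is at most half the first when $r_0$ is large. ∎

*Proof of Theorem 2.* Choose $r_0$ so large that $2/r_0<1-\delta$ and the conclusions of Lemmas 4 and 5 are incompatible at every scale. For a source with at most $n/(4r_0)$ states, (1) then has probability at most $2/r_0+o(1)$, which is less than $1-\delta$ for large $n$. ∎

### 3.4 Examples

For two coins, $\mathbf M=\{(p,1-p),(1-p,p)\}$ with $1/2<p<1$, we have
$$K=2\big(p^2+(1-p)^2\big),\qquad \tau=\frac{p^2}{p^2+(1-p)^2},\qquad \rho=2p^2.$$
Proposition 1 and the two theorems give the following.

**Corollary 1** *For these coins, fix $\delta\in(0,1)$. In each case below, let $\theta$ be small enough and $n$ large enough.*

**(a)** *If $p<2^{-3/4}\approx0.5946$, then for every $\beta\in(0,1)$ and every $0<\gamma<2-1/\log_2\frac1{2p^2}$,*
$$cn/\log n\le S_n\le n/(\log n)^\gamma.$$

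**(b)** *If $p>\frac12\big(1+\sqrt{\sqrt2-1}\big)\approx0.8218$, then for all sufficiently small $\beta>0$,*
$$cn\le S_n\le n.$$

As a second example, divide the $\xi$ faces of a die into at least two groups of $f$ faces each, and let $\mathbf M$ consist of the uniform measures on the groups. Then $\rho=\xi/f^2$. The cost is $o(n)$ for every $\beta$ when $f>\xi^{3/4}$. It is of order $n$ for small $\beta$ and $\theta$ when $f<\xi^{1/2}$.

## 4 Conclusions and Future Work

The memory needed for temporal homogeneity depends on the set of measures in its order of growth, and not just through a constant. A weakly biased source can visit its states a diverging number of times on average and still pass for a fair die. For a strongly biased source, tested on short enough subsequences, that average must stay bounded, however the machine is designed.

We have not located the boundary between these behaviors. We conjecture that, for two coins, it is the collision probability $2^{-1/2}$ of Theorem 2. The reason is only heuristic. If the collision probability is $c_2$, returns to a state create about $nc_2^k$ repeated words of length $k$. In fair data the number of repeated words fluctuates by about $n2^{-k/2}$, so below the conjectured boundary the excess should be lost in the fluctuation.

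It also remains open whether $S_n$ has order exactly $n/\log n$ for a fixed weak bias, and whether the range of $\beta$ in Theorem 2 is best possible.
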